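\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assmp}{Assumption}
\newtheorem*{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\errm}{\operatorname{errm}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Barrier Superset Algorithm for Nonlinear Robust Optimization\\ with Near-Optimal Iteration Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polytopic superset algorithm of Li, Kim, and Leyffer solves a nonlinear robust optimization problem through a sequence of nonlinear programs, each posed over a polytope that contains the uncertainty set. Its iterates are feasible, and its error is known to vanish along a subsequence. We give a superset algorithm with a polynomial iteration bound. Suppose the uncertainty set has dimension $p$ and a self-concordant barrier with parameter $\nu$; one can always take $\nu\le p$. Started at a strictly feasible point, the algorithm uses polytopes with $4p+2$ inequalities and reaches error $\epsilon$ after $O(p\nu/\epsilon)$ subproblems, provided the objective has no feasible critical point. Without this proviso the bound is $O(p\nu/\epsilon^2)$. Neither convexity in the decision variables nor Lipschitz gradients are needed, and the subproblems may be solved locally. Among deterministic superset methods that call a local solver, the bound is optimal up to a constant for the Euclidean ball, and optimal up to a factor $O(\log^2p)$ for the worst uncertainty set. In contrast, the original algorithm can require $(1600\epsilon)^{-(p-1)/2}$ subproblems on the ball, even when each is solved globally. On convex problems, a restarted version of our algorithm converges linearly.
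\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the nonlinear robust optimization (NRO) problem
\begin{align}\label{eq:nro}
\min_{x\in\R^n}\ f(x)\quad\text{s.t. } c(x,u):=u^\top h(x)-b(x)\le 0,\ \forall u\in\U,
\end{align}
with $f,b:\R^n\to\R$, $h:\R^n\to\R^p$, and an uncertainty set $\U\subset\R^p$. We call $s(x):=-\max_{u\in\U}c(x,u)$ the slack of $x$. The feasible set is $\F:=\{x:s(x)\ge0\}$, the optimal value is $f^*$, and $x$ is strictly feasible if $s(x)>0$.

\begin{assmp}\label{as:data}
The data of \eqref{eq:nro} have the following properties:
\begin{enumerate}
\item The set $\U$ is convex and compact and has nonempty interior.
\item The functions $f$, $h$, and $b$ are of class $C^1$.
\item The set $\F$ is bounded.
\end{enumerate}
\end{assmp}

\begin{rmk}
Nonempty interior is obtained by using coordinates on the affine hull of $\U$. Hence Assumption~\ref{as:data} covers the problems of \cite{LKL}, apart from the trivial case in which $\U$ is a point. Several robust constraints $u_i^\top h_i\le b_i$, $u_i\in\U_i$, can be merged into one in the usual way. The uncertain vector becomes $(\theta_iu_i,\theta_i)_i$ with $\theta$ in the unit simplex, and the activity errors below are then weighted by $\theta$.
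\end{rmk}

A common way to solve \eqref{eq:nro} is to pass a sequence of finite problems to a nonlinear programming solver. Exchange methods replace $\U$ by a growing finite subset. Their iterates are in general infeasible, and the iteration bound of Mutapcic and Boyd \cite{MB} is exponential in the dimension. Better bounds are available under convexity in $x$. Ben-Tal et al.\ \cite{BHKM} use $O(\epsilon^{-2})$ calls to a nominal solver, and Oustry and Cerulli \cite{OC} prove a rate for strongly convex objectives. Mitsos \cite{Mitsos} obtains feasible points by tightening the right-hand side of the sampled constraints.

Li, Kim, and Leyffer \cite{LKL}, motivated by portfolio and production problems, replace $\U$ by a shrinking polytopic \emph{superset}, which makes every iterate feasible. Their main convergence result \cite[Theorem~3]{LKL} states that a first-order error tends to zero along a subsequence. It bounds neither the number of subproblems nor their size. This is the result that we improve.

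Nonasymptotic bounds for nonconvex semi-infinite problems have recently been obtained for gradient methods \cite{Melcher1,Melcher2}. For constraints that are merely concave in $u$, the method of \cite{Melcher2} takes $O(\epsilon^{-4})$ outer iterations in its most favorable case, assuming Lipschitz gradients and a \L{}ojasiewicz condition, and it returns an approximately feasible point. Those iterations are much cheaper than a nonlinear program, so these bounds and ours measure different costs.

Our tools come from interior-point theory. The closest precedent is the potential reduction method of Ye \cite{Ye}, which approximates a KKT point of a nonconvex quadratic program with a dependence on $\epsilon$ of order $1/\epsilon$, up to logarithms. Optimizing over a simple approximation of a cone and then recentering the approximation is also known in convex conic programming; see \cite{RS} for quadratic cones and \cite{AH,RSS} for polyhedral approximations of the semidefinite cone. Our measure of progress is derived from Karmarkar's potential \cite{Karmarkar}.

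We make three contributions. First, we construct supersets from a barrier for $\U$ and prove an explicit $O(p\nu/\epsilon)$ bound on the number of subproblems (Theorem~\ref{thm:upper}). The subproblems do not grow. The output is strictly feasible and satisfies the stationarity equation exactly, with a realization that lies in $\U$. Second, we prove a lower bound for every deterministic rule for choosing supersets, when the solver is local (Theorem~\ref{thm:lower}). For polytopes with $N$ inequalities, the two theorems give the following coefficients of $1/\epsilon$, up to absolute constants and a common scale factor.
\begin{center}
\begin{tabular}{l|c|c}
\hline
Uncertainty set & Upper bound & Lower bound\\ \hline
Euclidean ball & $p/\log(N/p)$ & $p/\log(N/p)$\\
Worst convex body & $p^2/\log(N/p)$ & $p^2/\log^2N$\\ \hline
\end{tabular}
\end{center}
Third, we show that the algorithm of \cite{LKL} can need exponentially many iterations in $p$ with each of its three cuts (Theorem~\ref{thm:exp}). A polynomial bound therefore requires a change of algorithm.

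Section~\ref{sec:background} collects the facts that we use. Section~\ref{sec:alg} develops the algorithm, and Section~\ref{sec:conv} bounds its iteration count. Section~\ref{sec:worst} proves the lower bounds, and Section~\ref{sec:conclusion} lists the questions that remain.

\section{Background}\label{sec:background}

Throughout, $\|\cdot\|$ is the Euclidean norm, $[t]^+=\max\{t,0\}$, and $\sigma(y)=\max_{u\in\U}u^\top y$. We fix a compact box $\hat\cS\supseteq\U$.

\subsection{First-Order Conditions}

The Mangasarian--Fromovitz constraint qualification (MFCQ) holds at $x\in\F$ if some $d\in\R^n$ satisfies $c(x,u)+d^\top\nabla_xc(x,u)<0$ for all $u\in\U$. For a finite set $A\subset\R^p$ with multipliers $\lambda_u$, the error measure of \cite{LKL} is
\begin{align}\label{eq:errm}
\errm(x,\lambda,A)={}&\Big\|\nabla f(x)+\sum_{u\in A}\lambda_u\nabla_xc(x,u)\Big\|+[-s(x)]^+\notag\\
&+\sum_{u\in A}\big([-\lambda_u]^++|c(x,u)|+\dist(u,\U)\big).
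\end{align}
We call $x$ stationary if this quantity is zero for some $\lambda$ and $A$. A local minimizer that satisfies MFCQ is stationary \cite[Theorem~1]{LKL}.

\subsection{The Polytopic Superset Algorithm}\label{sec:old}

After a feasibility phase, iteration $k$ of \cite[Algorithm~4]{LKL} solves \eqref{eq:nro} with $\U$ replaced by a polytope $\cS_k\supseteq\U$. If the subproblem over $\hat\cS$ is feasible, then $\cS_0=\hat\cS$. The multipliers determine an active realization $u_k\in\cS_k$, and \eqref{eq:errm} reduces to $\dist(u_k,\U)$. If this distance exceeds $\epsilon$, then $u_k$ is cut off. Writing $\U=\{g\le0\}$, the cut is the linearization of $g$ at $u_k$, its linearization at the projection of $u_k$ onto $\U$, or the supporting halfspace normal to the projection direction.

\subsection{Self-Concordant Barriers}

A $\nu$-self-concordant barrier for $\U$ is a convex $C^3$ function $\Phi:\inte\U\to\R$ that tends to infinity at the boundary and whose restriction to every line satisfies
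\begin{align}\label{eq:sc}
|\Phi'''|\le2(\Phi'')^{3/2},\qquad(\Phi')^2\le\nu\,\Phi''.
\end{align}
We normalize $\min\Phi=0$ and put $\|e\|_z=(e^\top\nabla^2\Phi(z)e)^{1/2}$. We use the following standard facts \cite[Chapter~4]{Nesterov}. One has $\nu\ge1$ and $\nabla^2\Phi\succ0$. If $\|u-z\|_z<1$, then $u\in\inte\U$. If $\|e\|_z=1$, then
\begin{align}\label{eq:hess}
\frac{d^2}{dt^2}\Phi(z+te)\ge\frac1{(1+t)^2}\qquad\text{for } t\ge0 \text{ with } z+te\in\inte\U.
\end{align}
Every convex body has a barrier with $\nu\le p$ \cite{LY}, although it may be expensive to evaluate. For a body given by $m$ linear or convex quadratic inequalities with a Slater point, the logarithmic barrier has $\nu=m$. In particular, an ellipsoid has $\nu=1$.

\section{Barrier Superset Algorithm}\label{sec:alg}

Section~\ref{sec:sketch} explains the idea, and Section~\ref{sec:ref} specifies what is required of the solver. Sections~\ref{sec:cuts} and~\ref{sec:descent} construct each superset and a feasible starting point for it. Sections~\ref{sec:term} and~\ref{sec:feas} treat termination and initialization, and Section~\ref{sec:full} assembles the steps.

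\subsection{Sketch of the Algorithm}\label{sec:sketch}

We add one artificial uncertain coordinate $\tau$. Problem \eqref{eq:nro} is unchanged if $h$ is replaced by $(h,1)$ and $\U$ by $\U\times\{0\}$. A polytope $\cS\supseteq\U\times\{0\}$ in $\R^{p+1}$ then defines the superset subproblem
\begin{align}\label{eq:sub}
\min_x\ f(x)\quad\text{s.t. } c(x,u)+\tau\le0,\ \forall(u,\tau)\in\cS.
\end{align}
We call the upper surface of $\cS$ its roof. Our roofs have one small central facet, which lies above $\U$ at height at most $\epsilon$, and a few lateral facets, which are deliberately loose. If the active realization of \eqref{eq:sub} is on the central facet, then the error is at most $\epsilon$. Otherwise, the looseness forces the solution to satisfy the robust constraint with an increased margin. Once the margin is large enough, part of it is exchanged for a decrease in $f$. Every superset is built afresh, and no cuts are stored.

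\subsection{Reformulation of the Subproblem}\label{sec:ref}

Let $\cS=\{\tilde u\in\R^{p+1}:B\tilde u\le d\}$. By linear programming duality \cite[Proposition~1]{LKL}, problem \eqref{eq:sub} is equivalent to
\begin{align}\label{eq:ref}
\min_{x,\gamma}\ f(x)\quad\text{s.t. }\gamma^\top d\le b(x),\quad B^\top\gamma=(h(x),1),\quad\gamma\ge0.
\end{align}
The proof of \cite[Theorem~2]{LKL} shows that a KKT point of \eqref{eq:ref} yields a point $x$ feasible in \eqref{eq:sub} and a multiplier $\lambda\ge0$ of the following kind. Either $\lambda=0$ and $\nabla f(x)=0$, or $\lambda>0$ and there is $(u,\tau)$ with
\begin{align}\label{eq:kkt}
(u,\tau)\in\cS,\qquad c(x,u)+\tau=0,\qquad\nabla f(x)+\lambda\nabla_xc(x,u)=0.
\end{align}
Here $\lambda(u,\tau)$ is the multiplier of the equality constraint. Conversely, a feasible $x$ that satisfies \eqref{eq:kkt}, together with an optimal dual solution $\gamma$ of the inner linear program, is a KKT point of \eqref{eq:ref}.

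\begin{assmp}\label{as:solver}
Given a point $\bar x$ feasible in \eqref{eq:sub}, the solver returns a KKT point of \eqref{eq:ref} with $f(x)\le f(\bar x)$.
\end{assmp}

Exact KKT points are also used in \cite{LKL}. The inequality is automatic for a global solver. For a local solver, it says that the answer is no worse than the starting point.

\subsection{Roofs and Cuts}\label{sec:cuts}

Fix a finite set $E\subset\R^p$ of unit vectors and a number $\rho\in(0,1]$ such that
\begin{align}\label{eq:E}
\max_{e\in E}e^\top v\ge\rho\|v\|\qquad\text{for all }v\in\R^p.
\end{align}
Our default is the set of $2p$ signed coordinate vectors, for which $\rho^{-2}=p$. For $z\in\inte\U$ and $\delta>0$, define
\begin{subequations}\label{eq:roof}
\begin{align}
\ell(u)&=1-\frac1{2\nu}\nabla\Phi(z)^\top(u-z),\\
q(u)&=\frac{\rho}{50\nu}\Big(\max_{e\in E}e^\top\nabla^2\Phi(z)^{1/2}(u-z)-\rho\Big),\\
r(u)&=\delta\min\{\ell(u),\,\ell(u)-q(u)\}.
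\end{align}
\end{subequations}
The roof $r$ is concave and piecewise linear. With any $\tau_0<\min\{0,\min_{\hat\cS}r\}$, put
\begin{align}\label{eq:S}
\cS(z,\delta)=\{(u,\tau):u\in\hat\cS,\ \tau_0\le\tau\le r(u)\}.
\end{align}
This polytope is described by $|E|+2p+2$ inequalities, which is $4p+2$ for the default $E$. Its robust constraint reads $c(x,u)+r(u)\le0$ for all $u\in\hat\cS$.

We compare the roof with the weight function
\[
\varphi(u)=\exp\big(-\Phi(u)/(2\nu)\big)\in(0,1],\qquad u\in\inte\U.
\]
The second inequality in \eqref{eq:sc} says that $\varphi^2$ is concave, a well-known property of barriers \cite{Nesterov}. Taking the square root adds the curvature that we need.

\begin{prop}\label{prop:roof}
Let $\zeta=\rho^2/(80\nu)$. The functions in \eqref{eq:roof} have the following properties:
\begin{enumerate}
\item For $u\in\inte\U$, we have $\ell(u)\ge\varphi(u)/\varphi(z)$ and $\ell(u)-q(u)\ge(1+\zeta)\varphi(u)/\varphi(z)$.
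\item We have $r>0$ on $\U$. In particular, $\cS(z,\delta)\supseteq\U\times\{0\}$.
\item If $q(u)\le0$, then $u\in\U$ and $r(u)\le3\delta/2$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $u=z+te$ with $\|e\|_z=1$ and $t\ge0$, and let $\psi(t)=\varphi(z+te)/\varphi(z)$. By \eqref{eq:sc},
\[
\psi''=-\psi\Big(\frac{\Phi''}{2\nu}-\frac{(\Phi')^2}{4\nu^2}\Big)\le-\frac{\psi\,\Phi''}{4\nu},
\qquad|\psi'(0)|\le\frac1{2\sqrt\nu}\le\frac12.
\]
Thus $\psi$ is concave, and $\psi(t)\le1+\psi'(0)t=\ell(u)\le1+t/2$. This proves the first inequality of part~1.

Since $\psi$ is concave and positive on $[0,1)$, we have $\psi\ge1/2$ on $[0,1/2]$. On the same interval, \eqref{eq:hess} gives $\Phi''\ge4/9$. Hence the convex function $D(t)=2\nu(1+\psi'(0)t-\psi(t))$ satisfies $D(0)=D'(0)=0$ and $D''\ge1/9$ on $[0,1/2]$. It follows that $D'(t)\ge\min\{t/9,\rho/18\}$ for all $t\ge0$ in its domain. Integration gives
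\[
D(t)\ge\frac{\rho t}{18}-\frac{\rho^2}{72}.
\]
The elements of $E$ are unit vectors, so $2\nu q(u)\le\rho(t-\rho)/25$. Using $\rho\le1$, we obtain
\begin{align*}
2\nu\big(\ell(u)-q(u)-(1+\zeta)\psi(t)\big)
&\ge D(t)-\frac{\rho(t-\rho)}{25}-\frac{\rho^2}{40}\Big(1+\frac t2\Big)\\
&\ge\rho t\Big(\frac1{18}-\frac1{25}-\frac1{80}\Big)+\rho^2\Big(\frac1{25}-\frac1{72}-\frac1{40}\Big)\ge0.
\end{align*}
This completes part~1.

For part~2, let $u\in\U$ and $u_t=u+t(z-u)$ with $0<t\le1$. Concavity and positivity of $\varphi^2$ give $\varphi(u_t)\ge\sqrt t\,\varphi(z)$, so $r(u_t)\ge\delta\sqrt t$ by part~1. As $r$ is Lipschitz continuous, $r(u)\ge\delta\sqrt t-Ct$ for some constant $C$. The right-hand side is positive for small $t$.

For part~3, $q(u)\le0$ and \eqref{eq:E} imply $\|u-z\|_z\le1$. Therefore $u\in\U$ and $\ell(u)\le3/2$.
\end{proof}

Next, we choose $z$ and $\delta$ so that the central facet is normal to $(h(x),1)$ at the current point.

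\begin{prop}\label{prop:center}
If $s(x)>0$, then there are $z\in\inte\U$, $\delta\in(0,\epsilon/2]$, and $\xi\ge0$ such that
\begin{align}\label{eq:center}
h(x)=\frac{\delta}{2\nu}\nabla\Phi(z),\qquad-c(x,z)=\delta+\xi,\qquad\xi\,(\epsilon/2-\delta)=0.
\end{align}
For any such triple, $c(x,u)+r(u)\le-\xi$ for all $u\in\R^p$, and $\xi\le s(x)$.
\end{prop}

\begin{proof}
For $\delta>0$, let $z(\delta)$ be the unique maximizer of $u^\top h(x)-\delta\Phi(u)/(2\nu)$. It solves the first equation and is continuous in $\delta$ by the inverse function theorem. The function $\xi(\delta)=-c(x,z(\delta))-\delta$ is at least $s(x)-\delta$, so it is positive for small $\delta$. If $\xi(\epsilon/2)\ge0$, take $\delta=\epsilon/2$. Otherwise, take a zero of $\xi(\cdot)$ in $(0,\epsilon/2)$.

By the first equation, $c(x,u)+\delta\ell(u)$ does not depend on $u$. Its value at $z$ is $-\xi$. The remaining claims follow from $r\le\delta\ell$ and from $r>0$ on $\U$.
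\end{proof}

The point $z$ lies on the central path for maximizing a linear function over $\U$. Its computation takes the place of the projection in \cite{LKL} and needs only the values $h(x)$ and $b(x)$.

\subsection{Descent Step}\label{sec:descent}

The surplus $\xi$ is spent on reducing the objective.

\begin{definition}\label{def:rate}
A number $\kappa>0$ is a \emph{descent rate} if, for every $x\in\F$ and $0\le\xi\le s(x)$, a point $\bar x$ is available with
\begin{align}\label{eq:descent}
f(\bar x)\le f(x)-\kappa\xi,\qquad c(\bar x,u)\le c(x,u)+\xi,\ \forall u\in\hat\cS.
\end{align}
\end{definition}

For a min--max problem in epigraph form, lowering the epigraph variable by $\xi$ gives $\kappa=1$. The next proposition covers general objectives. Let $\Lambda>0$ be an upper bound for $\|\nabla_xc\|$ on $\F\times\hat\cS$.

\begin{prop}\label{prop:rate}
Let $a>0$, $x\in\F$, and $0\le\xi\le s(x)$. A unit-speed steepest descent path for $f$, followed from $x$ for time $\xi/\Lambda$, either meets a point of $\F$ with $\|\nabla f\|<a$ or ends at a point that satisfies \eqref{eq:descent} with $\kappa=a/\Lambda$.
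\end{prop}

\begin{proof}
We may assume $s(x)>0$. Let $x'$ be a point nearest to $x$ with $s(x')\le0$. The closed ball with center $x$ and radius $\|x'-x\|$ lies in $\F$. On this ball, $s$ and all $c(\cdot,u)$ with $u\in\hat\cS$ are $\Lambda$-Lipschitz. The radius is therefore at least $s(x)/\Lambda\ge\xi/\Lambda$. By Peano's theorem, a solution of $\dot x=-\nabla f/\|\nabla f\|$ can be continued as long as $\|\nabla f\|\ge a$. Up to time $\xi/\Lambda$ it stays in the ball, $f$ decreases at rate at least $a$, and each $c(\cdot,u)$ increases at rate at most $\Lambda$.
\end{proof}

Thus $\min_\F\|\nabla f\|/\Lambda$ is a descent rate whenever $f$ has no critical point in $\F$. For linear $f$, the path is a single straight step. With a global solver, only the existence of $\bar x$ matters.

\subsection{Termination Criteria}\label{sec:term}

We stop when the solver returns $\lambda=0$, or when its realization satisfies
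\begin{align}\label{eq:stop}
u\in\U\quad\text{and}\quad c(x,u)\ge-\epsilon.
\end{align}
In the first case, \eqref{eq:errm} vanishes with $A=\emptyset$. In the second case, take $A=\{u\}$. Feasibility and \eqref{eq:kkt} make every term of \eqref{eq:errm} zero except $|c(x,u)|$, which is at most $\epsilon$.

\subsection{Feasibility Restoration}\label{sec:feas}

The algorithm needs a strictly feasible start. If MFCQ holds at a feasible point, then a short step along the MFCQ direction provides one. If no feasible point is known, we follow \cite{LKL} and run the algorithm on a phase-I problem,
\begin{align}\label{eq:phase1}
\min_{x,t}\ t\quad\text{s.t. }c(x,u)\le t,\ \forall u\in\U.
\end{align}
It has descent rate $1$, and any $(x_0,t_0)$ with $t_0>-s(x_0)$ is strictly feasible. The proof of Theorem~\ref{thm:upper} uses boundedness only for the initial level set. It therefore applies to \eqref{eq:phase1} when $\{x:s(x)\ge-t_0\}$ is bounded. If an iterate has $t\le0$, then its $x$ is strictly feasible in \eqref{eq:nro}. Otherwise, the run ends with $u\in\U$ such that $\nabla_xc(x,u)=0$ and $c(x,u)>[-s(x)]^+-\epsilon$. For a nonconvex problem this conclusion is local and does not prove infeasibility.

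\subsection{Full Algorithm}\label{sec:full}

Algorithm~\ref{alg:main} combines these steps.

\begin{algorithm}[H]
\caption{Barrier Superset Algorithm}\label{alg:main}
\begin{algorithmic}
\State {\bf input:} A point $x_0$ with $s(x_0)>0$, a tolerance $\epsilon>0$, a barrier $\Phi$, and a set $E$ as in \eqref{eq:E}.
\For{$k=0,1,2,\dots$}
\State {\bf centering:} Find $(z_k,\delta_k,\xi_k)$ satisfying \eqref{eq:center} at $x_k$.
\State {\bf descent step:} Find $\bar x_k$ satisfying \eqref{eq:descent} for $x_k$ and $\xi_k$.
\State {\bf subproblem:} Solve \eqref{eq:ref} over $\cS(z_k,\delta_k)$ from $\bar x_k$ to get $(x_{k+1},\lambda_{k+1},u_{k+1})$.
\If{$\lambda_{k+1}=0$ or $(x_{k+1},u_{k+1})$ satisfies \eqref{eq:stop}}
\State {\bf return} $(x_{k+1},\lambda_{k+1},u_{k+1})$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

The bounds are expressed through the finite quantities
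\[
\Delta=f(x_0)-f^*,\qquad W=\max\{-c(x,u):u\in\U,\ x\in\F,\ f(x)\le f(x_0)\},
\]
neither of which is needed to run the algorithm. We measure progress by the weighted margin
\[
M(x)=\inf_{u\in\inte\U}\frac{-c(x,u)}{\varphi(u)}.
\]
Since $\max\varphi=1$, we have
\begin{align}\label{eq:Mrange}
s(x)\le M(x)\le W\qquad\text{for }x\in\F\text{ with }f(x)\le f(x_0).
\end{align}

\begin{prop}\label{prop:step}
Let Assumptions~\ref{as:data} and~\ref{as:solver} hold, and let $\kappa$ be a descent rate. Every iteration of Algorithm~\ref{alg:main} is well defined and satisfies
\[
s(x_{k+1})>0,\qquad f(x_{k+1})\le f(x_k)-\kappa\xi_k,\qquad M(x_{k+1})\ge e^{-2\xi_k/\epsilon}M(x_k).
\]
If the algorithm does not stop in iteration $k$, then $M(x_{k+1})\ge(1+\zeta)e^{-2\xi_k/\epsilon}M(x_k)$.
\end{prop}

\begin{proof}
Assume inductively that $s(x_k)>0$, and omit the index from $z_k,\delta_k,\xi_k$. Proposition~\ref{prop:center} and \eqref{eq:descent} give $c(\bar x_k,u)+r(u)\le0$ on $\hat\cS$, so $\bar x_k$ is feasible in the subproblem. Assumption~\ref{as:solver} now yields $f(x_{k+1})\le f(x_k)-\kappa\xi$ and
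\begin{align}\label{eq:newfeas}
-c(x_{k+1},u)\ge r(u),\qquad\forall u\in\hat\cS.
\end{align}
By parts 1 and 2 of Proposition~\ref{prop:roof}, we get $M(x_{k+1})\ge\delta/\varphi(z)$ and $s(x_{k+1})>0$. On the other hand, either $\xi=0$ or $\delta=\epsilon/2$. Evaluating the quotient that defines $M(x_k)$ at $z$ therefore gives
\begin{align}\label{eq:oldM}
M(x_k)\le\frac{\delta+\xi}{\varphi(z)}\le e^{2\xi/\epsilon}\frac{\delta}{\varphi(z)}.
\end{align}
This proves the first three claims.

Now suppose that the algorithm does not stop. Then $\lambda_{k+1}>0$. By \eqref{eq:kkt} and \eqref{eq:newfeas}, the point $u_{k+1}$ maximizes $c(x_{k+1},\cdot)+r$ over $\hat\cS$, with value zero. If $q(u_{k+1})\le0$, then part~3 of Proposition~\ref{prop:roof} would imply \eqref{eq:stop}. Hence $q(u_{k+1})>0$, and $r=\delta(\ell-q)$ near $u_{k+1}$. Thus $u_{k+1}$ is a local maximizer over $\hat\cS$ of the concave function $c(x_{k+1},\cdot)+\delta(\ell-q)$, and so it is a global one. For all $u\in\inte\U$, it follows that
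\[
-c(x_{k+1},u)\ge\delta\big(\ell(u)-q(u)\big)\ge(1+\zeta)\,\delta\,\frac{\varphi(u)}{\varphi(z)}.
\]
Therefore $M(x_{k+1})\ge(1+\zeta)\delta/\varphi(z)$, and \eqref{eq:oldM} finishes the proof.
\end{proof}

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{as:data} and~\ref{as:solver} hold, let $s(x_0)>0$, and let $\kappa$ be a descent rate. Then Algorithm~\ref{alg:main} has the following properties:
\begin{enumerate}
\item All iterates are strictly feasible, and $f(x_k)$ is nonincreasing.
\item It stops after at most
\begin{align}\label{eq:bound}
1+\frac{81\nu}{\rho^2}\left(\frac{2\Delta}{\kappa\epsilon}+\log\frac{W}{s(x_0)}\right)
\end{align}
subproblems, and its output satisfies $\errm\le\epsilon$.
\item For supersets with $4p+2$ inequalities, one can take $\rho^{-2}=p$. For supersets with at most $N$ inequalities, where $4p+2\le N\le e^p$, one can take $\rho^{-2}=O(p/\log(N/p))$.
\end{enumerate}
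\end{thm}

\begin{proof}
Part~1 is contained in Proposition~\ref{prop:step}. Suppose that none of the iterations $0,\dots,K-1$ is the last. The same proposition gives $\sum_{k<K}\xi_k\le\Delta/\kappa$. Together with \eqref{eq:Mrange}, it also gives
\[
K\log(1+\zeta)\le\frac2\epsilon\sum_{k<K}\xi_k+\log\frac{M(x_K)}{M(x_0)}\le\frac{2\Delta}{\kappa\epsilon}+\log\frac W{s(x_0)}.
\]
Since $\log(1+\zeta)\ge\zeta/(1+\zeta)\ge\rho^2/(81\nu)$, we obtain \eqref{eq:bound}. The error bound was shown in Section~\ref{sec:term}.

For part~3, the default $E$ suffices if $N<30p$. Otherwise, let $d=\lfloor\log_3(N/(2p))\rfloor\le p$, and split the coordinates into $\lceil p/d\rceil$ blocks of size at most $d$. In each block, choose a maximal family of unit vectors with pairwise distances greater than $1$. A volume comparison shows that it has at most $3^d$ members. By maximality, every unit vector of the block has inner product at least $1/2$ with one of them. The union $E$ of these families has at most $p3^d\le N/2\le N-2p-2$ elements. It satisfies \eqref{eq:E} with $\rho^{-2}=4\lceil p/d\rceil$, because some block of $v$ has squared norm at least $\|v\|^2/\lceil p/d\rceil$.
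\end{proof}

\begin{rmk}
The hypothesis on the descent rate can be dropped. Use Proposition~\ref{prop:rate} with $a=\epsilon$ for the descent step, and stop if the path meets a feasible point with $\|\nabla f\|<\epsilon$. Such a point has $\errm<\epsilon$ with $A=\emptyset$. Until then, the proof applies with $\kappa=\epsilon/\Lambda$. Hence every problem that satisfies Assumption~\ref{as:data} is solved from a strictly feasible point with $O(p\nu/\epsilon^2)$ subproblems.
\end{rmk}

Letting the tolerance tend to zero gives an asymptotic statement.

\begin{cor}
Let $x^j$ be outputs for tolerances $\epsilon_j\to0$. Every accumulation point of $\{x^j\}$ is feasible, and it is stationary if it satisfies MFCQ.
\end{cor}

\begin{proof}
Pass to a subsequence with $x^j\to x^*\in\F$. If infinitely many outputs have $A=\emptyset$, then $\nabla f(x^*)=0$. Otherwise, we may assume $u^j\to u^*\in\U$, and \eqref{eq:stop} gives $c(x^*,u^*)=0$. If the multipliers were unbounded, then \eqref{eq:kkt} would give $\nabla_xc(x^*,u^*)=0$, contrary to MFCQ. So we can pass to the limit in the last equation of \eqref{eq:kkt}.
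\end{proof}

Because the final realization lies in $\U$, it certifies global optimality for convex problems. This is so even though \eqref{eq:ref} may be nonconvex.

\begin{cor}
In the setting of Theorem~\ref{thm:upper}, let $f$ and all $c(\cdot,u)$ with $u\in\U$ be convex. Run Algorithm~\ref{alg:main} with $\epsilon_j=2^{-j}s(x_0)$ for $j=1,\dots,J$, starting at $x^0=x_0$ and then at each preceding output $x^{j-1}$. Then $f(x^J)-f^*\le2^{1-J}\Delta$, and the total number of subproblems is at most
\[
J+\frac{81\nu}{\rho^2}\left(\frac{8J\Delta}{\kappa s(x_0)}+\log\frac W{s(x_0)}\right).
\]
\end{cor}

\begin{proof}
If run $j$ ends with $\lambda=0$, then $x^j$ is optimal. Otherwise, $x^j$ minimizes the convex function $f+\lambda c(\cdot,u)$, where $u\in\U$ is the final realization. Comparing $x^j$ with an optimal point and with $x_0$ gives
\[
f(x^j)-\lambda\epsilon_j\le f^*,\qquad f(x^j)-\lambda\epsilon_j\le f(x_0)-\lambda s(x_0).
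\]
The second inequality implies $\lambda\le2\Delta/s(x_0)$. The first then gives $f(x^j)-f^*\le2^{1-j}\Delta$, which also holds for $j=0$. Consequently, the sum of $2\xi_k/\epsilon_j$ over run $j$ is at most $8\Delta/(\kappa s(x_0))$. Now multiply the inequalities for $M$ in Proposition~\ref{prop:step} over all runs. All but $J$ iterations contribute the factor $1+\zeta$, and \eqref{eq:Mrange} gives the bound.
\end{proof}

\section{Worst-Case Results}\label{sec:worst}

We now compare \eqref{eq:bound} with the best that any superset method can do, and then with the algorithm of \cite{LKL}.

\subsection{Setup}\label{sec:setup}

An \emph{$N$-inequality superset method} is a deterministic procedure that knows $\U$, $x_0$, $\epsilon$, $\kappa$, and bounds on $\Delta$ and $W$. It learns about $f,h,b$ through two operations.
\begin{itemize}
\item In an \emph{evaluation}, it obtains their values and gradients at a point of its choice.
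\item In a \emph{solve}, it chooses any polytope $\cS\supseteq\U\times\{0\}$ with at most $N$ inequalities and a starting point feasible in \eqref{eq:sub}. It receives an answer that satisfies Assumption~\ref{as:solver}.
\end{itemize}
The method finally outputs any triple $(x,\lambda,A)$. Only solves are counted. The number of evaluations may be arbitrarily large, provided it is bounded in terms of the known data. A superset $\cS'\subset\R^p$ as in \cite{LKL} is represented by $\cS'\times[-1,0]$.

All our instances have $0\in\U$, variables $x=(w,t)\in\R^p\times\R$, and
\begin{align}\label{eq:inst}
f(x)=\kappa t,\qquad h(x)=h(w),\qquad b(x)=\chi(t)-Q(w),\qquad\chi(t)=t-([t-t_1]^+)^2.
\end{align}
The function $Q$ is glued from finitely many smooth pieces $Q_j$ attached to distinct points $w_j$. We take smooth functions $\beta_j:\R^p\to[0,1]$ that equal $1$ near $w_j$ and have small, disjoint, compact supports, and we set
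\begin{align}\label{eq:glue}
Q(w)=\sum_j\beta_j(w)Q_j(w)+\Big(1-\sum_j\beta_j(w)\Big)(1+\|w\|^2).
\end{align}
Feasible points satisfy $Q(w)\le\chi(t)$, so $\F$ is bounded. Since $\chi'\le1$, the step $t\mapsto t-\xi$ shows that $\kappa$ is a descent rate. This step needs no evaluations, so Algorithm~\ref{alg:main} is a superset method on these instances.

\subsection{Resistant Uncertainty Sets}

The following property says that a few cuts cannot block every way out of $\U$.

\begin{definition}\label{def:res}
Let $0<\alpha\le1/4$ and $\omega>0$. A convex body $\U=-\U$ that contains the unit ball is \emph{$(N,\alpha,\omega)$-resistant} if every $u_0\in\frac12\U$ with $\|u_0\|^2\le\omega$ admits a linear subspace $T$ such that:
\begin{enumerate}
\item[(a)] $u_0+v'\in\frac12\U$ for all $v'\in T$ with $\|v'\|\le\alpha$;
\item[(b)] for all $e_1,\dots,e_{2N}\in T$, some $v\in T\setminus3\U$ satisfies $v^\top e_i\le\alpha\|e_i\|$ for every $i$.
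\end{enumerate}
\end{definition}

Part~1 of the next proposition is a form of a classical estimate for polytopes \cite{BF,CP,Gluskin2}, and we include the short Gaussian proof. Part~2 uses random polytopes in the manner of \cite{Gluskin1}.

\begin{prop}\label{prop:res}
There is an absolute constant $c_1>0$ such that the following hold whenever $4p+2\le N\le e^{c_1p}$:
\begin{enumerate}
\item The unit ball is $(N,\alpha,\omega)$-resistant with $\omega/\alpha^2\ge c_1p/\log(N/p)$.
\item Some convex body in $\R^p$ is $(N,\alpha,\omega)$-resistant with $\omega/\alpha^2\ge c_1p^2/\log^2N$.
\end{enumerate}
\end{prop}

\begin{proof}
For small $c_1$, the hypothesis forces $p$ to be large and $(\log N)/p$ to be small. In particular, both values of $\alpha$ below are at most $1/4$. It suffices to check (b) for unit vectors $e_i$.

\emph{Part 1.} Take $T=\R^p$, $\omega=1/16$, $\theta^2=2\log(4N/p)$, and $\alpha=15\theta/\sqrt p$. Condition (a) is immediate. Let $X$ be a standard Gaussian vector. \v{S}id\'ak's inequality \cite{Sidak} states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus
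\[
\Pr\big(|e_i^\top X|\le\theta\text{ for all }i\big)\ge(1-e^{-\theta^2/2})^{2N}=\Big(1-\frac p{4N}\Big)^{2N}\ge e^{-p}.
\]
The unit ball has volume at most $(2\pi e/p)^{p/2}$, so $\Pr(\|X\|\le\sqrt p/5)\le(\sqrt e/5)^p<e^{-p}$. Some outcome therefore lies in all the slabs and has norm greater than $\sqrt p/5$. For this outcome, $v=15X/\sqrt p$ satisfies (b).

\emph{Part 2.} Let $R=N^3$, $k=\lfloor p/2\rfloor$, and $\theta^2=2\log(24N)/p$. Draw $a_1,\dots,a_R$ independently and uniformly from $\{\pm p^{-1/2}\}^p$. For a set $J$ of $k$ indices, let $T_J=\{a_j:j\in J\}^\perp$, with orthogonal projector $P_J$. Fix a $p^{-1/2}$-net of the unit sphere with at most $(3\sqrt p)^p$ points. We claim that the following hold together with positive probability:
\begin{enumerate}
\item[(i)] For every $J$ and all signs, $\|\sum_{j\in J}\pm a_j\|^2\le4k\log(8R)$.
\item[(ii)] For every $J$ and all net points $e_1,\dots,e_{2N}$, some $j$ satisfies $\|P_Ja_j\|^2\ge1/4$ and $|a_j^\top e_i|\le\theta$ for all $i$.
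\end{enumerate}

The coordinates $Y$ of a signed sum in (i) are independent and sub-Gaussian with variance parameter $k/p$, so $\mathbb E\exp(pY^2/(4k))\le\sqrt2$. By Markov's inequality and a union bound, (i) fails with probability at most $(2R)^k2^{p/2}(8R)^{-p}<1/2$.

For (ii), fix $J$ and the net points, and condition on $\{a_j:j\in J\}$. For $j\notin J$, the variable $\|P_Ja_j\|^2\in[0,1]$ has mean $(\dim T_J)/p\ge1/2$. It is therefore at least $1/4$ with probability at least $1/3$. By Hoeffding's inequality, some $|a_j^\top e_i|$ exceeds $\theta$ with probability at most $4Ne^{-p\theta^2/2}=1/6$. Each $j\notin J$ thus succeeds independently with probability at least $1/6$. So (ii) fails with probability at most
\[
R^k(3\sqrt p)^{2pN}(5/6)^{R-k},
\]
which is less than $1/2$ because $R=N^3$ and $N\ge p$ is large. This proves the claim.

Fix such vectors, and put
\[
\U=\{u:\|u\|\le p,\ |a_j^\top u|\le1\text{ for all }j\},\qquad\omega=\frac k{64\log(8R)},\qquad\alpha=32\theta.
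\]
Let $u_0\in\frac12\U$ with $\|u_0\|^2\le\omega$. Fewer than $k$ indices have $|a_j^\top u_0|>1/4$, since otherwise (i) would give $k/4<\sqrt{4k\log(8R)}\,\|u_0\|\le k/4$. Let $J$ contain these indices, and take $T=T_J$. Adding $v'\in T$ with $\|v'\|\le1/4$ leaves $a_j^\top u_0$ unchanged for $j\in J$. It keeps $|a_j^\top(u_0+v')|\le1/2$ for $j\notin J$, and $\|u_0+v'\|\le p/2$. This proves (a).

Given unit vectors $e_i\in T$, apply (ii) to their nearest net points and set $v=16P_Ja_j$. Then $a_j^\top v\ge4$, so $v\notin3\U$. Moreover, $v^\top e_i=16a_j^\top e_i\le16(\theta+p^{-1/2})\le\alpha$. This proves (b).
\end{proof}

\subsection{Lower Bound for Superset Methods}

Let $\U$ be $(N,\alpha,\omega)$-resistant, and define
\[
\mu=\frac{4\epsilon}\omega,\qquad\eta=\frac{\mu\alpha^2}2,\qquad G(y)=\max_{u\in\frac12\U}\Big\{u^\top y-\frac\mu2\|u\|^2\Big\}.
\]
Note that $0\le G\le\sigma/2$ and $\sigma(y)\ge\|y\|$. We call a pair $(y,u)$ \emph{bad} if $u\notin2\U$, or if $u\in\frac12\U$ and $\sigma(y)\ge7\epsilon$.

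\begin{prop}\label{prop:adv}
Let $\cS\supseteq\U\times\{0\}$ be a polytope with at most $N$ inequalities, and let $m(y)=\max_{(u,\tau)\in\cS}(u^\top y+\tau)$. There are a bad pair $(y,u)$ and a number $\tau$ such that $(u,\tau)\in\cS$ attains $m(y)$ and
\[
m(y)-G(y)\le\min(m-G)+\eta.
\]
\end{prop}

\begin{proof}
Since $m-G\ge\sigma/2$, the minimum is attained at some $y_0$. Let $u_0$ attain $G(y_0)$. Then
\[
m(y)-m(y_0)\ge G(y)-G(y_0)\ge u_0^\top(y-y_0)\qquad\text{for all }y.
\]
So $u_0\in\partial m(y_0)$, which means that some $(u_0,\tau)\in\cS$ attains $m(y_0)$. If $\sigma(y_0)\ge7\epsilon$, then $(y_0,u_0)$ is the required pair.

Otherwise, the optimality condition for $u_0$, tested at the origin, gives $\mu\|u_0\|^2\le u_0^\top y_0\le\sigma(y_0)/2\le4\epsilon$. Hence $\|u_0\|^2\le\omega$. Let $T$ be given by Definition~\ref{def:res}, with orthogonal projector $P$. Scale the inequalities of $\cS$ to the form $y_i^\top u+\theta_i\tau\le d_i$, $i\ge1$, with $\theta_i\in\{0,\pm1\}$. Apply (b) to the vectors $Py_i$ and $P(y_i-y_0)$, and let $u=u_0+v$. Then $u\notin2\U$, and
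\[
y_i^\top u\le\tfrac12\sigma(y_i)+\alpha\|y_i\|\le\sigma(y_i)\le d_i\qquad\text{for all }i\ge1.
\]
Thus $(u,0)\in\cS$. Let $\tau$ be maximal with $(u,\tau)\in\cS$. Some inequality $i$ with $\theta_i=1$ is then tight, so $(u,\tau)$ attains $m(y_i)=d_i$.

Choose $v'\in T$ with $\|v'\|\le\alpha$ and $v'^\top(y_i-y_0)=\alpha\|P(y_i-y_0)\|$. Since $m(y_0)\ge u^\top y_0+\tau$,
\[
m(y_i)-m(y_0)\le(u_0+v)^\top(y_i-y_0)\le(u_0+v')^\top(y_i-y_0).
\]
By (a), both points $u_0\pm v'$ lie in $\frac12\U$, so optimality of $u_0$ gives $v'^\top(y_0-\mu u_0)=0$. Using $u_0+v'$ in the definition of $G(y_i)$, we find
\[
G(y_i)-G(y_0)\ge(u_0+v')^\top(y_i-y_0)-\tfrac\mu2\|v'\|^2.
\]
Subtracting the last two inequalities shows that $(y_i,u)$ is the required pair.
\end{proof}

\begin{thm}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $4p+2\le N\le e^{c_0p}$, $\bar\Delta>0$, and $0<\epsilon\le\min\{1,\kappa\}/10$. Let $\U$ be the unit ball and $\Gamma=p/\log(N/p)$, or let $\U$ be the body in part~2 of Proposition~\ref{prop:res} and $\Gamma=p^2/\log^2N$. Consider an $N$-inequality superset method that makes at most
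\[
c_0\,\Gamma\,\frac{\bar\Delta}{\kappa\epsilon}
\]
solves. Then there are an instance and a solver, satisfying Assumptions~\ref{as:data} and~\ref{as:solver}, for which the output has $\errm>\epsilon$. The instance has descent rate $\kappa$, $\Delta\le\bar\Delta$, and $W/s(x_0)\le12$. Every answer of the solver is a strict local minimizer of \eqref{eq:sub}.
\end{thm}

\begin{proof}
Put $D=\bar\Delta/(3\kappa)$ and $x_0=(0,D)$. Let $K$ be the number of solves. Since $D/\eta=\omega\bar\Delta/(6\alpha^2\kappa\epsilon)$, Proposition~\ref{prop:res} gives $K\eta\le D$ for $c_0=c_1/6$. We build an instance of the form \eqref{eq:inst} by the resisting oracle technique \cite{NY}.

\emph{The answers.} We keep a finite list of distinct marked points $w_j$. Each carries a bad pair $(y_j,u_j)$, a number $v_j$, and the local formulas
\[
h_j(w)=y_j+w-w_j,\qquad Q_j(w)=v_j-u_j^\top(w-w_j)+\|w-w_j\|^2.
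\]
All answers use these formulas and $\chi(t)=t$. We maintain that, after $k$ solves,
\begin{align}\label{eq:inv}
v_j+G(y_j)\ge-k\eta\qquad\text{for all }j.
\end{align}
An unmarked $w$ that occurs in $x_0$, in an evaluation, in a starting point, or in the output is marked with $y_j=0$, $v_j=0$, and any $u_j\notin2\U$. This preserves \eqref{eq:inv}.

Suppose that a solve over $\cS$ starts at $(w_i,\bar t)$. Feasibility means $v_i+m(y_i)\le\bar t$. Take $(y,u,\tau)$ from Proposition~\ref{prop:adv}, and mark a new point $w_j$ with $(y_j,u_j)=(y,u)$ and $v_j=\bar t-m(y)$. Return $x=(w_j,\bar t)$, $\lambda=\kappa$, and $(u,\tau)$. This point is feasible in \eqref{eq:sub}, satisfies \eqref{eq:kkt}, and has the same objective value as the starting point. It is a strict local minimizer, because $u\in\partial m(y)$ implies
\[
Q_j(w)+m(h_j(w))\ge\bar t+\|w-w_j\|^2.
\]
The invariant persists, since
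\[
v_j+G(y_j)\ge v_i+m(y_i)-\big(m(y)-G(y)\big)\ge v_i+G(y_i)-\eta.
\]

\emph{The instance.} When the method has stopped, choose $t_1$ larger than every value of $t$ that occurred. Define $Q$ by \eqref{eq:glue} and $h=\sum_j\beta_jh_j$. This instance agrees with all the answers. By \eqref{eq:inv}, $Q_j+\sigma(h_j)/2\ge-D$ at $w_j$. We choose the support of $\beta_j$ so small that $Q_j+\sigma(h_j)/2\ge-2D$ on it. As $\sigma$ is positively homogeneous, $Q+\sigma(h)/2\ge-2D$ everywhere. Every feasible point therefore satisfies
\[
t\ge Q(w)+\sigma(h(w))\ge\tfrac12\sigma(h(w))-2D.
\]
Hence $\Delta\le3\kappa D=\bar\Delta$. If also $t\le D$, then $\sigma(h)\le6D$, and $-c(x,u)\le t-Q+\sigma(h)\le12D$ for $u\in\U$. Since $s(x_0)=D$, we have $W/s(x_0)\le12$.

\emph{The output.} Suppose that the output $x=(w_j,t)$ has $\errm(x,\lambda,A)\le\epsilon$. The vector in the first term of \eqref{eq:errm} is
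\[
\Big(\sum_{u\in A}\lambda_u(u-u_j),\ \kappa-\sum_{u\in A}\lambda_u\Big).
\]
Thus $\sum_u\lambda_u\ge\kappa-\epsilon\ge9\epsilon$. The normalized weights $\pi_u=\lambda_u/\sum_{u'}\lambda_{u'}$ sum to one and satisfy
\[
\sum_u|\pi_u|\le\frac{11}9,\qquad\Big\|u_j-\sum_u\pi_uu\Big\|\le\frac19.
\]
Each $u\in A$ lies in $1.1\,\U$, because $\U$ contains the unit ball. By symmetry of $\U$, it follows that $u_j\in2\U$. As $(y_j,u_j)$ is bad, we must have $u_j\in\frac12\U$ and $\sigma(y_j)\ge7\epsilon$. However, $|u^\top y_j-b(x)|\le\epsilon$ for $u\in A$, and $b(x)\ge\sigma(y_j)-\epsilon$. Therefore
\[
\tfrac12\sigma(y_j)\ge u_j^\top y_j\ge b(x)-\tfrac{11}9\epsilon-\tfrac19\|y_j\|\ge\tfrac89\sigma(y_j)-\tfrac{20}9\epsilon.
\]
This gives $\sigma(y_j)\le40\epsilon/7<7\epsilon$, a contradiction.
\end{proof}

The ball has $\nu=1$, and every body admits $\nu\le p$. For $\bar\Delta\ge\kappa\epsilon$, Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give the table in Section~\ref{sec:intro}, with scale factor $\bar\Delta/\kappa$.

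\subsection{Comparison with the Polytopic Superset Algorithm}

Uniform approximation of a ball to accuracy $\epsilon$ requires on the order of $\epsilon^{-(p-1)/2}$ facets in fixed dimension; see \cite{Dudley} for this classical exponent. The algorithm of Section~\ref{sec:old} can be forced to generate that many cuts.

\begin{thm}\label{thm:exp}
Let $p\ge2$ and $0<\epsilon\le1/1600$. There is an instance satisfying Assumption~\ref{as:data}, with $\U$ the unit ball and $\hat\cS=[-1,1]^p$, on which:
\begin{enumerate}
\item The algorithm of \cite{LKL}, with global solves and any of its three cuts, needs more than $(1600\epsilon)^{-(p-1)/2}$ subproblems.
\item Algorithm~\ref{alg:main}, started at $(0,2)$, needs at most $1+81p(6/\epsilon+\log7)$ subproblems.
\end{enumerate}
\end{thm}

\begin{proof}
Describe $\U$ by the convex $C^1$ function $g$ that equals $\|u\|-1$ for $\|u\|\ge1/2$ and $\|u\|^2-3/4$ otherwise. At a point $u'\notin\U$, all three cuts are then $u'^\top u\le\|u'\|$.

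Consider the cap of unit vectors within distance $1/10$ of $p^{-1/2}\mathbf 1$. Its projection onto $\mathbf 1^\perp$ contains a ball of radius $1/20$. By a volume comparison, the cap contains $K\ge(40\sqrt\epsilon)^{-(p-1)}$ points with pairwise distances at least $2\sqrt\epsilon$. Number them backward: choose $z_{K-1}$ arbitrarily, and let $z_{k-1}$ be a point nearest to $z_k$ among those not yet numbered. Let $y_0$ be a signed coordinate vector with $y_0^\top z_0=\|z_0\|_\infty$, and put
\[
y_k=z_{k-1}\ \ (k\ge1),\qquad u_k=\frac{z_k}{y_k^\top z_k},\qquad\cS_k=\{u\in\hat\cS:z_j^\top u\le1\text{ for }j<k\}.
\]
We have $\|z_k\|_\infty\le0.81$ for all $k$, and $0.98\le y_k^\top z_k\le1-2\epsilon$ for $k\ge1$. Together with the nearest-neighbor order, this gives $u_k\in\cS_k$ and $\|u_k\|>1+\epsilon$ for all $k<K$. The points $y_k$ are distinct. The support function $\sigma_j$ of $\cS_j$ satisfies
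\begin{align}\label{eq:sig}
\sigma_j(y_k)=1\quad(j\ge k),\qquad\sigma_j(y_k)\ge u_{k-1}^\top z_{k-1}>1+\epsilon\quad(j<k).
\end{align}

In \eqref{eq:inst}, take $\kappa=1$, $t_1=2$, and $h(w)=w$. In \eqref{eq:glue}, take
\[
w_k=y_k,\qquad v_k=-k\epsilon/K,\qquad Q_k(w)=v_k-u_k^\top w+\|w-y_k\|^2.
\]
Since $u_k\in\cS_k$, we have $Q_k(w)+\sigma_k(w)\ge v_k+\|w-y_k\|^2$, with equality at $y_k$. By \eqref{eq:sig}, $Q_k(y_k)+\sigma_j(y_k)>v_j$ for $j\ne k$. Choose the support of $\beta_k$ within distance $1/2$ of $y_k$, and so small that these strict inequalities and $Q_k(w)+\|w\|\ge-1$ hold on it.

For each $k<K$, the function $Q+\sigma_k$ now has the unique global minimizer $y_k$, with value $v_k$. Hence $(y_k,v_k)$ is the unique global solution of the subproblem over $\cS_k$. Its stationarity equation forces the multiplier to be $1$ and the realization to be $u_k$. The subproblem over $\hat\cS=\cS_0$ is feasible, so by induction the algorithm of \cite{LKL} generates exactly $\cS_0,\dots,\cS_{K-1}$. It does not stop at any of them, because $\dist(u_k,\U)>\epsilon$. This proves part~1.

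For $x_0=(0,2)$, we have $s(x_0)=1$. The inequality $Q(w)+\|w\|\ge-1$ holds everywhere, so $\Delta\le3$. Feasible points with $t\le2$ have $\|w\|\le2$, and thus $-c(x,u)\le2-Q(w)+\|w\|\le7$ for $u\in\U$. Part~2 follows from Theorem~\ref{thm:upper} with $\nu=1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Supersets built from a self-concordant barrier replace the subsequential guarantee of \cite{LKL} by a bound of $O(p\nu/\epsilon)$ subproblems, each over a polytope with $4p+2$ inequalities. The iterates remain feasible, and the data need only be $C^1$. The bound is optimal for the ball and nearly optimal for general convex bodies, whereas the original cuts can require exponentially many iterations.

These results count calls to a nonlinear programming solver and do not bound the work inside a call. Theorem~\ref{thm:lower} concerns deterministic methods with a local solver, and its instances have no uniform Lipschitz constant for the gradients. It remains open whether randomization, global solves, or additional smoothness allow fewer subproblems, and whether the logarithmic gap for general bodies can be closed. We have not tested the algorithm numerically.

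\end{document}
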